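\documentclass[aps,pre,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\guc}{\gamma_{\rm UC}}
\newcommand{\err}{\mathrm{err}}
\begin{document}

\title{The Phases of Biased 1-in-$K$ Satisfiability at Large $K$:\\
an Exact Threshold beyond the Easy Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study random 1-in-$K$ satisfiability with negation probability $\epsilon$, for fixed and sufficiently large $K$. We prove that the SAT/UNSAT threshold is exactly the unit clause connectivity $1/(2(K-1)\epsilon(1-\epsilon))$ for all $\epsilon$ from $1/2$ down to $(1-1/e+o_K(1))/(2K\ln K)$, and that the constant $1-1/e$ is optimal. Below $(1-o_K(1))/(2K\ln K)$ the satisfiable phase contains a region in which all stable algorithms fail. Between these two values of $\epsilon$, a continuous transition therefore separates a SAT phase that is hard for stable algorithms from an UNSAT phase that is refuted in linear time.
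\end{abstract}

\maketitle

\section{Introduction}

Maneva, Meltzer, Raymond, Sportiello and Zdeborov\'a~\cite{hike,RSZ} drew the phase diagram of 1-in-3 SAT with a tunable frequency of negations. Their aim was to see how a problem that is easy on average turns into one that appears hard. Much of their diagram rests on the cavity method. Here we treat long clauses rigorously, and find a regime that is absent from their picture.

A formula $F$ of $\epsilon$--1-in-$K$ SAT has $N$ boolean variables and $M=\lfloor\gamma N/K\rfloor$ clauses of $K$ \emph{slots} each. Every slot independently holds a uniformly random variable, negated with probability $\epsilon\in[0,1/2]$. A clause requires exactly one true literal. We fix $K,\epsilon,\gamma$, and ``w.h.p.'' means with probability tending to one as $N\to\infty$. Statements that hold w.h.p.\ remain true if no clause may repeat a variable, since that event has probability bounded away from zero.

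The weaker requirement of \emph{at most} one true literal per clause is a 2-SAT formula, which we call $F_2$. A true literal falsifies $K-1$ others, and each of their variables has on average $2\epsilon(1-\epsilon)\gamma$ further occurrences of the opposite sign. Unit Clause propagation thus has branching ratio
\[
\lambda=\gamma/\guc,\qquad \guc=\frac1{2(K-1)\epsilon(1-\epsilon)} .
\]

The SAT/UNSAT threshold is known to equal $\guc$ when $\epsilon=1/2$~\cite{ACIM}, and when $K=3$ and $\epsilon>0.273$~\cite{RSZ}. The latter proof follows an algorithm all the way to the threshold, and its authors note that their methods extend to longer clauses. In both cases the problem is Easy on either side of the transition. Istrate~\cite{Istrate} studied the geometry of the solutions in this ensemble. For $\epsilon=0$ (Exact Cover) there are bounds at $K=3$~\cite{KM,KSM}, and the threshold is known when all variables have the same degree~\cite{CFMR,Moore}.

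This leaves two questions. How far does the Unit Clause line remain the true threshold? And does it stop being the threshold at the point where the problem becomes Hard? For large $K$ we answer the first asymptotically. The answer to the second is negative, if hardness is measured against stable algorithms.

\section{Results}

Throughout, $K\ge K_0$ for a large absolute constant $K_0$, and $\epsilon\in[0,1/2]$ is arbitrary. Put $L=\ln K$ and
\[
\gamma_{\rm e}=L-\ln L-4,\qquad \gamma_{\rm h}=L+\ln L+4,\qquad
\gamma_-=\frac{e}{e-1}L-\ln L,\qquad \gamma_+=\frac e{e-1}L+1 .
\]

\begin{theorem}[SAT/UNSAT]\label{t:sat}
(a) If $\gamma<\min(\guc,\gamma_-)$, then $F$ is satisfiable w.h.p.

(b) If $\gamma>\guc$, then $F_2$ is unsatisfiable w.h.p., so $F$ is refuted in linear time. If $\gamma\ge\gamma_+$, then $F$ is unsatisfiable w.h.p.

In particular the threshold is exactly $\guc$ whenever $\guc\le\gamma_-$, and it is not $\guc$ when $\guc>\gamma_+$.
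\end{theorem}

Let $V(F)$ be the least number of clauses violated by an assignment. Above the Unit Clause line it obeys the cubic bound familiar from 2-SAT~\cite{CGHS}. In this sense the transition is continuous.

\begin{theorem}[Ground-state energy]\label{t:energy}
There is a constant $C_K$ such that, if $\guc<\gamma_-$ and $\gamma=(1+\delta)\guc$ with $\delta>0$ small enough, then $V(F)\le C_K\delta^3N$ w.h.p.
\end{theorem}

Let $F^\omega$ be obtained from $F$ by resampling each clause independently with probability $\omega/M$. An algorithm $\mathcal A$ with output in $\mathbb R^N$ is \emph{stable} if $\|\mathcal A(F)-\mathcal A(F^\omega)\|^2/N\to0$ in probability for every fixed $\omega$. A randomized algorithm uses the same seed on both formulas. The class contains all polynomials of degree $o(N)$ in the clauses with $\E\|\mathcal A\|^2=O(N)$, also after clipping the output to $[0,1]^N$.

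\begin{theorem}[Easy/Hard]\label{t:alg}
(a) If $\gamma<\min(\guc,\gamma_{\rm e})$, a linear-time algorithm finds a solution with probability bounded away from zero.

(b) Let $\gamma_{\rm h}\le\gamma\le\gamma_+$ and let $\mathcal A$ be stable. The probability that $F$ has a solution $\sigma\in\{0,1\}^N$ with $\|\mathcal A(F)-\sigma\|^2\le N/(18\gamma K)$ tends to zero.
\end{theorem}

\begin{table}[h]
\begin{tabular}{c|c|c|c}
\hline
 & SAT/UNSAT transition & just below it & just above it\\ \hline
$\kappa>1$ & exactly $\guc$, continuous & Easy SAT & Easy UNSAT\\
$1-1/e<\kappa<1$ & exactly $\guc$, continuous & Hard SAT & Easy UNSAT\\
$0\le\kappa<1-1/e$ & within $[\gamma_-,\gamma_+]$, below $\guc$ & Hard SAT & UNSAT\\ \hline
\end{tabular}
\caption{\label{tab}The phases for $\epsilon=\kappa/(2K\ln K)$, with $K$ large in terms of $\kappa$. The first row extends up to $\epsilon=1/2$. ``Easy SAT'' and ``Hard SAT'' have the meanings of Theorem~\ref{t:alg}.}
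\end{table}

Table~\ref{tab} collects these statements. The main case is the middle row. There the threshold has a closed form, but no stable algorithm can find the solutions just below it, and our proof that they exist is not constructive. It has three steps.

First, a Unit Clause algorithm removes all negations while leaving at least a twentieth of the variables unassigned, however close $\gamma$ is to $\guc$ (Appendix~\ref{a:uc}).

Second, the remaining Exact Cover instance is solved up to $o(N)$ violations, mostly with variables of degree about $\gamma/e$ (Appendix~\ref{a:second}). As in Ding, Sly and Sun~\cite{DSS}, we remove atypical regions and take a second moment conditioned on deep neighbourhoods. As in Achlioptas and Vorobyev~\cite{AV}, we need it only up to a factor $e^{o(N)}$. The whole optimization reduces to one entropy inequality, Lemma~\ref{l:ent}. Panagiotou and Pasch~\cite{PP} made a related use of information inequalities for regular instances.

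Third, we remove the last violations (Appendix~\ref{a:del}). The scheme is the deletion argument for $K$-SAT, due to OpenAI~\cite{OAI} and presented by Panchenko~\cite{Pan} with ideas of Carenini~\cite{Car}. Its key estimate uses the fact that one true literal suffices to satisfy a clause, which fails here. We replace it by a new estimate, Lemma~\ref{l:del}, whose telescoping step resembles the pinning argument of~\cite{ACGM}.

Theorems~\ref{t:sat}(b) and~\ref{t:alg}(b) use more standard arguments, given in Appendices~\ref{a:upper} and~\ref{a:hard}.

\section{Concluding Remarks}

The $(2+p)$-SAT model suggested that continuous SAT/UNSAT transitions go together with easy instances~\cite{MZKST}, and the diagram of 1-in-3 SAT agrees with this. For large $K$ the two properties come apart within a single standard ensemble. The values of $\epsilon$ at which stable algorithms are first ruled out and at which the Unit Clause line stops being the threshold differ asymptotically by the factor $e/(e-1)$.

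Our results have several limits. We have not estimated $K_0$, and we prove nothing about $K=3$. In the last row of Table~\ref{tab} we locate the transition only to within $\ln\ln K+1$. Theorem~\ref{t:alg}(b) concerns stable algorithms only. The same obstruction is present in XOR-SAT, which Gaussian elimination solves.

It would be interesting to find the smallest $K$ for which the middle regime exists. One may also ask whether, in that regime, $F$ and $F_2$ become unsatisfiable at the very same clause.

\appendix

\section{Upper Bounds}\label{a:upper}

\begin{proof}[Proof of Theorem~\ref{t:sat}(b)]
Let $\lambda>1$, so that $\epsilon>0$. Set aside $\Omega(N)$ clauses, keeping the branching ratio of the others above one. In those others, explore the implications of a literal $v$ and then of $\neg v$, stopping each exploration at $N^{2/3}$ literals. Repeat with up to $\ln N$ fresh variables, ignoring clauses and variables already met. Only $o(N)$ of these are ever met, so each exploration dominates a fixed supercritical branching process. Hence w.h.p.\ there is a variable both of whose literals imply at least $N^{2/3}$ literals.

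A clause set aside has its first two literals in a given set of this size with probability at least $\epsilon^2N^{-2/3}$. So w.h.p.\ both values of that variable contradict $F_2$. Unsatisfiability of 2-SAT is detected in linear time~\cite{APT}.

For the second claim it suffices to take $\gamma=\gamma_+$. If a fraction $a$ of the variables is true, a random literal is true with probability $p=\epsilon+(1-2\epsilon)a$. Writing $H$ for entropy, we have $H(a)\le H(p)\le p\ln(e/p)$. Put $b=Kp$. The logarithm of the expected number of such solutions, divided by $M$, is at most $o(1)$ plus
\[
\frac b\gamma(L+1-\ln b)+\ln b-b\Big(1-\frac1K\Big)
\le\frac e\gamma-1-\ln\Big(1-\frac1K-\frac{L-1}\gamma\Big)
=\frac e\gamma-\ln\Big(1+\frac{2e-1}\gamma-\frac eK\Big)<0 .
\]
We used $b(1-\ln b)\le e-b$ and then maximized over $b$. Now sum over the $N+1$ values of $a$.
\end{proof}

\section{Unit Clause Analysis}\label{a:uc}

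A \emph{mixed formula} of connectivity $\gamma$ has $M=\gamma N/K+O(1)$ clauses, each of prescribed length $K$ or $K-1$, with independent slots as before. The next proposition contains Theorem~\ref{t:energy}.

\begin{proposition}\label{p:approx}
There are $\delta_0(K)>0$ and $C_K$ such that, if $\gamma\le\gamma_-$ and $\lambda\le1+\delta$ with $0\le\delta\le\delta_0$, a mixed formula has $V\le(C_K\delta^3+o(1))N$ w.h.p.
\end{proposition}

We deduce it from the following statement, which is proved in Appendix~\ref{a:second}.

\begin{proposition}\label{p:pos}
Fix $C_0$ and let $K$ be large. Consider a formula without negations, with $n$ variables, independent uniform slots, and $m$ clauses of prescribed lengths in $[3,K]$. Suppose that all but $e^{-K^{1/4}}m$ of the lengths are $K'(1\pm K^{-1/4})$, where $K/20\le K'\le K$. Suppose also that the mean degree $\gamma'$ lies in $[0.99L,\gamma_-+C_0]$. Then $\E V=o(n)$, uniformly over such lengths.
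\end{proposition}

\subsection{The algorithm}

We use a short clause heuristic of the kind studied in~\cite{CF,KM,RSZ}. A slot is \emph{open} while its variable is unassigned. Initially every clause is \emph{waiting}. To \emph{serve} a clause is to put its open slots in a queue, each with a required value for its variable. If the clause already has a true literal, all its open literals are required to be false. Otherwise one of them, negated if possible, is required to be true and the rest false. A served clause is no longer waiting. Step $t=1,2,\dots$ is as follows.
\begin{enumerate}
\item If the queue is empty, serve a waiting clause, with a negated open slot if possible. This is a \emph{free move}. If the queue is empty and no clause is waiting, halt.
\item Take a slot from the queue and give its variable the required value. All slots of that variable close and leave the queue.
\item Discard every waiting clause in which two or more slots have just closed. Serve every other waiting clause that now has a true literal or only two open slots.
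\end{enumerate}
A \emph{collision} is a discarded clause, or an additional queued slot closed in item 2. Whenever the queue is empty, every served clause not involved in a collision is satisfied.

Given the past, the open slots hold independent uniform unassigned variables. We may therefore generate the process by giving each slot an independent uniform clock in $\{1,\dots,N\}$. An open slot, other than the one taken from the queue, closes at step $t$ exactly when its clock is $t$. The history before step $t$ includes all signs and all clocks smaller than $t$.

Call a slot \emph{late} at step $t$ if its clock is at least $t$. This has probability $y=(N-t+1)/N$. In a waiting clause the open slots are exactly the late ones. Put $y_0=20L/K$. Call $t$ \emph{regular} if $y\ge y_0$ and, for all $k_+,k_-$, the number of clauses with $k_+$ positive and $k_-$ negated late slots is within $N^{2/3}$ of its mean. By Hoeffding's inequality, w.h.p.\ all steps with $y\ge y_0$ are regular. We stop the analysis at the first irregular step.

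\subsection{The queue}

Give a queued slot the weight $w_0=\max(\epsilon,K^{-2})$ if its variable is required to be $0$, and $w_1=1-\epsilon$ otherwise. Let $W_t$ be the total weight of the queue. Its length $Q_t$ is at most $K^2W_t$.

Suppose that step $t$ assigns the value $b$. A random sign makes the literal true with probability at most $w_b$. Requiring a random literal to be false has mean weight $(1-\epsilon)w_0+\epsilon w_1\le2w_0w_1$. Bounding the waiting clauses by all clauses, we see that those acquiring a true literal add expected weight at most
\[
\frac{MK(K-1)y^2}{Ny}\,w_b\cdot2w_0w_1+o(1)\le\bar\lambda yw_b+o(1),
\qquad\bar\lambda=\max(\lambda,\tfrac12).
\]
Clauses going from three open slots to two add expected weight at most
\[
\frac{6M}{Ny}\binom K3y^3(1-y)^{K-4}+o(1)\le\tfrac12(1-y)w_b+o(1),
\]
because $(1-y)^{K-5}\le K^{-19}$. Apart from free moves, the conditional drift is therefore
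\begin{equation}\label{drift}
\E[\Delta W\mid\text{past}]\le\big(\bar\lambda y-1+\tfrac12(1-y)\big)w_b+o(1)
\le\big(\delta-\tfrac12(1-y)\big)w_b+o(1).
\end{equation}
The number of clocks equal to $t$ is conditionally dominated by ${\rm Bin}(KM,1/(y_0N))$. So the increments have bounded second moments, and by Doob's inequality the martingale part of $W$ is uniformly $o(N)$ w.h.p.

Sum (\ref{drift}) from the last time the queue was empty. Up to $o(1)$, the drift is at most $\delta$ at all times, at most $0$ after step $2\delta N$, and at most $-\delta K^{-2}$ after step $4\delta N$. Thus w.h.p.
\begin{equation}\label{queue}
W_t\le2\delta^2N+o(N)\ \text{ for all }t,\qquad W_t=o(N)\ \text{ for }t\ge(4+2K^2)\delta N .
\end{equation}
The conditional mean number of collisions at step $t$ is $O_K((Q_t+1)/N)$. By (\ref{queue}) and the same martingale bound, there are at most $(C_K\delta^3+o(1))N$ collisions w.h.p.

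\subsection{Low connectivity}

Let $\gamma\le\gamma_{\rm e}$. W.h.p.\ at least $(e^{-\gamma}-o(1))N>2y_0N$ variables occur in no clause, and these are never assigned. So w.h.p.\ the algorithm halts before any irregular step. This proves Proposition~\ref{p:approx} in this range.

\begin{proof}[Proof of Theorem~\ref{t:alg}(a)]
Since $\lambda<1$, the middle expression in (\ref{drift}) is at most a negative constant. Let $\tilde\PP$ be the law under which each step is conditioned on having no collision. This multiplies the probability that a given slot of a waiting clause closes by at most $1+O(1/N)$, so the drift bound persists. Thus the drift of $W_t^2$, free moves included, is at most $C-cW_t$ for constants $c,C>0$ independent of $N$. Summing up to the stopping time gives $\tilde\E\sum_tQ_t=O(N)$.

Under the original law, step $t$ has no collision with conditional probability at least $\exp(-O_K(Q_t+1)/N)$. By Jensen's inequality, the probability of no collision up to the stopping time is at least
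\[
\tilde\E\exp\Big(-\frac{O_K(1)}N\sum_t(Q_t+1)\Big)\ge e^{-O(1)}.
\]
The stopping time is a halt w.h.p., and a halt without collisions gives a solution. Each slot is handled $O_K(1)$ times.
\end{proof}

\subsection{High connectivity}

Let $\gamma_{\rm e}<\gamma\le\gamma_-$. Stop the algorithm as soon as the queue is empty and no waiting clause has a negated open slot. We claim that w.h.p.\ this happens with $y\ge1/20$.

Suppose instead that it runs from step $0.9N$ to step $0.95N$. By (\ref{queue}) the weight at the start of this period is $o(N)$. Every free move in the period serves a clause with a negated slot that was late at step $0.9N$. These moves add total weight at most
\[
MK\epsilon\,(0.1)\big(w_0+(K-1)(0.1)\,2w_0w_1\big)+o(N)
=w_0N(0.1\gamma\epsilon+0.01\lambda)+o(N)\le0.011\,w_0N,
\]
since $\gamma\epsilon=O(1/K)$. The drifts (\ref{drift}) sum to at most $-0.02\,w_0N$. This contradicts $W\ge0$ and proves the claim.

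The waiting clauses, restricted to their open slots, now form a formula without negations on $n=yN$ variables. Conditionally on the past, its slots are independent and uniform. Its lengths are at least $3$. By regularity and Chernoff's bound, all but $e^{-K^{1/3}}M$ of them are $Ky(1\pm K^{-1/4})$.

Likewise, all but $e^{-K^{1/3}}M$ clauses have at least $K/40$ clocks above $0.95N$. Such a clause puts at least $K/40$ slots in the queue if it is served. At most $2N$ slots are ever queued, since each accounts for a step or a collision. So, for small $\delta_0$, only $O(N/K)=O(M/\gamma)$ clauses have been served or discarded. The remaining formula thus has mean degree $\gamma+O(1)$, with an absolute constant. Proposition~\ref{p:pos} applies and completes the proof of Proposition~\ref{p:approx}.

\section{Second Moment for Exact Cover}\label{a:second}

We prove Proposition~\ref{p:pos}. Put
\[
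j=\lfloor\gamma'/e\rfloor+1,\qquad D=K'\,\PP({\rm Po}(\gamma')=j-1).
\]
By Stirling's formula,
\[
De^{-(j-1)}=K'e^{-(1-1/e)\gamma'}\,\PP({\rm Po}(\gamma'/e)=j-1)=\Omega(L^{1-1/e-1/2}).
\]
The right side tends to infinity with $K$. Hence
\begin{equation}\label{Dbig}
D\ge5e^{j+2}\ge K^{1/3}.
\end{equation}

Call a variable \emph{useful} if it has degree $j$, and call its slots useful too. A clause is \emph{good} if it has $D(1\pm K^{-1/10})$ useful slots. Any bounded number of slots are asymptotically independently useful, each with probability $D/K'$. By Chernoff's and Chebyshev's inequalities, the set $B_0$ of clauses that are not good has w.h.p.\ at most $e^{-K^{1/10}}m$ elements. Note also that $m\le n$.

\subsection{An entropy inequality}

For the joint law $\pi$ of two random variables, let $I(\pi)$ be their mutual information.

\begin{lemma}\label{l:ent}
Let $(X,X')$ have law $\pi$, with both marginals equal to $\mu$, and suppose that $\max_s\mu_s\le e^{-j-2}$. Let $\pi_s$ be the law of $(1_{X=s},1_{X'=s})$. Then
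\[
I(\pi)\ge(1-1/j)\sum_sI(\pi_s).
\]
\end{lemma}

\begin{proof}
Omit the values with $\mu_s=0$. Put
\[
d_s=\pi(s,s)-\mu_s^2,\qquad t_s=\frac{d_s}{(1-\mu_s)^2},\qquad u_s=\frac{t_s}{1+t_s},\qquad U=\sum_su_s .
\]
Let $\xi_s(X)$ equal $1/\mu_s$ if $X=s$ and $-1/(1-\mu_s)$ otherwise. The density of $\pi_s$ with respect to the product of its marginals is $1+d_s\xi_s(X)\xi_s(X')$. The variational formula for relative entropy gives
\[
I(\pi)\ge\sum_sI(\pi_s)-\ln\Xi,\qquad \Xi=\E_{\mu\otimes\mu}\prod_s\big(1+d_s\xi_s(X)\xi_s(X')\big).
\]
For every set $S$ we have $\E_\mu\prod_{s\in S}\xi_s=(1-|S|)\prod_{s\in S}(-1/(1-\mu_s))$. Therefore
\[
\Xi=\sum_S(|S|-1)^2\prod_{s\in S}t_s=\Big[(U-1)^2+\sum_su_s(1-u_s)\Big]\prod_s(1+t_s).
\]
The bracket is at most $1-U+U^2$, so $\ln\Xi\le U^2+\sum_st_su_s$. Now $U^2\le\sum_su_s^2/\mu_s$ by Cauchy--Schwarz, while $t_su_s\le2u_s^2$ and $|u_s|\le|d_s|/(1-2\mu_s)$. Hence
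\[
\ln\Xi\le(1+1/j)\sum_sd_s^2/\mu_s .
\]

Let $g(z)=(1+z)\ln(1+z)-z\ge0$. Keeping only the cell $(1,1)$ gives $I(\pi_s)\ge\mu_s^2\,g(d_s/\mu_s^2)$. The function $g(z)/z^2$ decreases on $[-1,\infty)$, and $d_s/\mu_s^2\le1/\mu_s$. Thus
\[
I(\pi_s)\ge d_s^2\,g(1/\mu_s)\ge\frac{d_s^2}{\mu_s}\Big(\ln\frac1{\mu_s}-1\Big)\ge(j+1)\frac{d_s^2}{\mu_s}.
\]
It follows that $\ln\Xi\le j^{-1}\sum_sI(\pi_s)$.
\end{proof}

\subsection{Removing atypical clauses}

For a set $B$ of clauses, let ${\rm var}(B)$ be the set of its variables, and let ${\rm ex}(B)$ be its number of slots minus $|{\rm var}(B)|$. W.h.p.
\begin{equation}\label{sparse}
{\rm ex}(B)\le1.05|B|\qquad\text{whenever }|B|\le K^{-100}m .
\end{equation}
Indeed, exposing slots one at a time bounds the expected number of exceptions of size $s$ by $[(em/s)(eK^2s/n)^{1.05}]^s$. These bounds sum to $o(1)$.

A \emph{bridge} of $B$ is a non-backtracking walk in the factor graph that starts and ends in ${\rm var}(B)$ and passes through one, two or three clauses, none of them in $B$. Starting from $B_0$, add the clauses of bridges until there is no bridge, and call the result $B$. Any bridgeless superset of $B_0$ contains every clause added, so $B$ is the smallest such set.

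A bridge with $k\le3$ distinct clauses contains a cycle once ${\rm var}(B)$ is contracted to a point. Adding it therefore increases ${\rm ex}$ by at least $k+1\ge4k/3$. By (\ref{sparse}), the process stops with $|B|\le5|B_0|$.

The set $B$ is satisfiable. Suppose otherwise, and take a minimal unsatisfiable $B'\subseteq B$. Call a variable and its slots \emph{shared} if its degree in $B'$ is at least $2$. By minimality, every clause $a$ has $s_a\ge2$ shared slots. Call $a$ \emph{thin} if $s_a=2$. A thin clause also has a private variable. No variable of degree $2$ has both its slots in thin clauses, since we could set it to false, solve the other clauses, and finish with the private variables. Next,
\[
\sum_a(s_a-2)+\sum_{v\ \rm shared}(\deg v-2)=2\big({\rm ex}(B')-|B'|\big)\le0.1|B'| .
\]
So the thin clauses have at least $1.8|B'|$ shared slots. Each of these belongs to a variable of degree at least $3$, or is paired with a shared slot of a clause that is not thin. The same display allows at most $0.3|B'|$ such slots, a contradiction.

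Give ${\rm var}(B)$ the lexicographically first solution of $B$. A clause outside $B$ has at most one slot in ${\rm var}(B)$. Call the clause \emph{covered} if it has such a slot and that variable is true, and \emph{active} otherwise. A variable is \emph{active} if it is useful and all its clauses are active. Its slots are then active too. Set all inactive variables outside ${\rm var}(B)$ to false. This satisfies $B$ and the covered clauses.

It remains to solve the formula $\Gamma$ made of the active clauses and variables. An active clause is good. At most one of its useful slots is inactive, because two would give a bridge. So the clause--variable incidence matrix $A$ of $\Gamma$ has row sums $D(1\pm2K^{-1/10})$ and column sums $j$.

\subsection{A fractional solution}

\begin{lemma}\label{l:frac}
W.h.p.\ there is a vector $x^*$ with entries in $[0,2/D]$ and $Ax^*=\mathbf 1$.
\end{lemma}

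\begin{proof}
Let $z$ be a real vector supported on the good clauses. For a useful variable $i$, let $z(i)$ be the sum of $z$ over the clauses of its $j$ slots. We show that w.h.p., for all such $z$,
\begin{equation}\label{ell1}
\sum_i|z(i)|\ge j^{-17}D\|z\|_1 .
\end{equation}
Condition on which slots and variables are useful. They are then matched uniformly. The number $n_j$ of useful variables is at least $0.99Dm/j$.

Let $S$ be a set of at most $j^{-3}m$ good clauses, with $s$ useful slots. When these slots are exposed in turn, each repeats a variable with probability at most $2j|S|/m$. The probability of at least $s/4$ repeats is at most $(32j|S|/m)^{s/4}\le(|S|/m)^{D|S|/9}$. By a union bound, w.h.p.\ every such $S$ meets at least $3s/4$ useful variables. Now $|z(i)|$ is at least twice the largest absolute value of its summands, minus the sum of their absolute values. Integrating over the level sets of $|z|$ gives $\sum_i|z(i)|\ge0.49D\|z\|_1$ whenever the support of $z$ has size at most $j^{-3}m$.

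For general $z$, let $S$ consist of the $\lfloor j^{-3}m\rfloor$ good clauses with largest $|z_a|$, and let $h=\min_S|z_a|$. If $\|z|_S\|_1\ge10hm$, then
\[
\sum_i|z(i)|\ge0.49D\|z|_S\|_1-1.01Dhm\ge0.3D\|z\|_1 .
\]

Otherwise rescale so that $h=1$, which gives $\|z\|_1\le11m$. Round the entries towards zero to multiples of $1/(10j)$. This changes each $z(i)$ by at most $0.1$ and leaves $O(j)^m$ possible vectors. Fix one of them. Let $Y_1,\dots,Y_j$ be its values at independent uniform useful slots, and put $q=\PP(|\sum_kY_k|>0.3)$. Resampling one summand shows that $\PP(|Y_1-Y_2|>0.6)\le2q$. If $|\sum_kY_k|\le0.3$ and all $|Y_1-Y_k|\le0.6$, then $|Y_1|<1$. Hence $2jq\ge\PP(|Y_1|\ge1)\ge j^{-3}/2$.

Expose the first $\lfloor j^{-10}n_j\rfloor$ useful variables in turn. The slots of each are conditionally within total variation $j^{-9}$ of independent uniform ones. So each has $|z(i)|>0.3$ with conditional probability at least $j^{-5}$. At least $j^{-15}n_j/3$ of them do so, except with probability $\exp(-j^{-15}n_j/9)$. By (\ref{Dbig}) this survives the union bound over the rounded vectors, and (\ref{ell1}) follows.

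If $z$ is supported on the active clauses, the inactive variables contribute at most $\|z\|_1$ to (\ref{ell1}). Thus $\|A^Tz\|_1\ge j^{-18}D\|z\|_1$. By duality, every vector $b$ equals $Ax'$ for some $x'$ with $\|x'\|_\infty\le j^{18}\|b\|_\infty/D$. Take $b=\mathbf 1-A\mathbf 1/D$, so that $\|b\|_\infty\le2K^{-1/10}$, and put $x^*=\mathbf 1/D+x'$.
\end{proof}

We need a version of $x^*$ that is computed locally. Start from $x^0=0$, and obtain $x^{t+1}$ by clipping the entries of $x^t-(jK)^{-1}A^T(Ax^t-\mathbf 1)$ to $[0,2/D]$. Projected gradient descent with step $1/\Lambda$, on a convex function $f$ with $\Lambda$-Lipschitz gradient and minimizer $x^*$, satisfies $f(x^R)-f(x^*)\le\Lambda\|x^0-x^*\|^2/(2R)$~\cite[Theorem 3.1]{BT}. Since $\|A\|^2\le jK$, we get $\|Ax^R-\mathbf 1\|_2^2\le jKn/R$. Given $\zeta>0$, we can therefore fix $R$ so that $x=x^R$ satisfies w.h.p.
\begin{equation}\label{near}
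\|Ax-\mathbf 1\|_1\le\zeta n .
\end{equation}

\subsection{Conditioning on neighbourhoods}

We use the neighbourhood types of Bordenave and Caputo~\cite{BC}. Order the edges at each variable at random. Label each directed edge outside $B$ by the length, capped at $7$, of the shortest non-backtracking walk outside $B$ that starts with it and ends in ${\rm var}(B)$. The \emph{type} of an active variable is its ordered, labelled tree of non-backtracking walks in $\Gamma$, to depth $2R$. It determines the entry $x_i$. The \emph{class} of an edge of $\Gamma$ is the type of its variable together with its position at that variable. The number of classes is bounded independently of $n$.

Let $\mathcal D$ record the contents of the inactive slots, the type of each active variable and the class of each active slot. We claim that, given $\mathcal D$, the edges of each class form an independent uniform matching. All ordered formulas with the same degrees are equally likely. So it suffices to check that rematching within classes preserves $\mathcal D$.

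Such a rematching preserves $B_0$ and the clauses of $B$, so the new closure of $B_0$ contains $B$. The labels are the unique solution of a recursion that involves one vertex at a time. The rematching respects this recursion, so the labels are unchanged and $B$ still has no bridge. Hence $B$, its solution and the active clauses and variables are unchanged. Finally, the branches prescribed by the classes fit together at each vertex as before. By induction on depth they are the actual branches of the new graph, so the types are unchanged. This proves the claim.

The event (\ref{near}) is determined by $\mathcal D$. We condition on a value of $\mathcal D$ for which it holds.

\subsection{The two moments}

For an active slot $s$, write $x_s$ for the entry of its variable. For an active clause $a$, put $\mu_a(s)=x_s/(Ax)_a$ if $(Ax)_a\ge1/2$, and let $\mu_a$ be uniform on the active slots otherwise. Then
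\[
\mu_a(s)\le4/D,\qquad\sum_{a,s}|\mu_a(s)-x_s|\le3\zeta n .
\]
The type of a clause is the list of its classes. Round $\mu_a$ and $x_i$ to frequencies attainable within each type. This changes the last sum by $O(1)$. By (\ref{Dbig}), Lemma~\ref{l:ent} then applies to $\mu_a$ for all but $O(1)$ clauses.

A \emph{marking} chooses one active slot in each active clause, and a set of active variables, with exactly these frequencies in each type. An edge \emph{disagrees} if exactly one of its slot and its variable is marked. Let $Z$ count the markings with at most $4\zeta n$ disagreements. If $Z>0$, setting the marked variables to true and the other active ones to false shows that $V\le4\zeta n$.

Write $\err$ for any quantity bounded by $\eta(\zeta)n+o(n)$, where the function $\eta$ depends only on $K$ and $\eta(\zeta)\to0$ as $\zeta\to0$. In any marking, we can alter at most $4\zeta n$ slot marks so that both sides of each class carry equally many marks. The matching respects the altered marks with probability at least $\exp(-j\sum_iH(x_i))$. By Stirling's formula,
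\[
\ln\E[Z\mid\mathcal D]\ge\sum_aH(\mu_a)-(j-1)\sum_iH(x_i)-o(n).
\]

Classify pairs of markings by their joint frequencies $\pi_a$ and $\pi_i$ within each type. There are polynomially many possibilities. A pair counted by $Z^2$ agrees with the matching exactly after at most $8\zeta n$ slots are altered, and there are $e^{\err}$ such alterations. So each possibility contributes at most
\[
\exp\Big(\sum_aH(\pi_a)-(j-1)\sum_iH(\pi_i)+\err\Big).
\]
Let $\pi_{a,s}$ be the law of the two marks on slot $s$ under $\pi_a$. Let $\bar\pi_e$ be its average over the class of the edge $e$, and let $i(e)$ be the variable of $e$. The contribution is zero unless $\sum_e\|\bar\pi_e-\pi_{i(e)}\|_1\le16\zeta n$. In that case Lemma~\ref{l:ent}, with the concavity and uniform continuity of entropy, gives
\begin{align*}
\sum_aI(\pi_a)&\ge(1-1/j)\sum_{a,s}\big[2H(\mu_a(s))-H(\pi_{a,s})\big]-O(1)\\
&\ge(1-1/j)\sum_e\big[2H(x_{i(e)})-H(\bar\pi_e)\big]-\err
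\ \ge\ (j-1)\sum_iI(\pi_i)-\err .
\end{align*}
Since $H(\pi_a)=2H(\mu_a)-I(\pi_a)$ and $H(\pi_i)=2H(x_i)-I(\pi_i)$, we obtain
\[
\E[Z^2\mid\mathcal D]\le e^{\err}\,\E[Z\mid\mathcal D]^2 .
\]

By Cauchy--Schwarz, $\PP(V\le4\zeta n)\ge e^{-\err}$, now without conditioning. Changing one of the independent clauses changes $V$ by at most one. The bounded differences inequality therefore gives $\E V\le4\zeta n+\sqrt{m\cdot\err}$. Letting $\zeta\to0$ proves Proposition~\ref{p:pos}.

\section{From Few Violations to None}\label{a:del}

We prove Theorem~\ref{t:sat}(a). Let $\gamma<\min(\guc,\gamma_-)$. Let $E_1,E_2,\dots$ be independent \emph{extra} clauses of length $K-1$, with slots distributed as in $F$. Put $T=\lfloor\beta N\rfloor$ for a small constant $\beta>0$. Proposition~\ref{p:approx}, with $\delta=0$, gives w.h.p.\ an assignment $\sigma$ that violates $o(N)$ clauses of $F\wedge E_1\wedge\dots\wedge E_T$.

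Call an assignment \emph{$(r,t)$-admissible} if it satisfies $F_2$ and $E_1,\dots,E_t$, and leaves at most $r$ clauses of $F$ without a true literal. Let $\tau_r$ be the number of $t\in\{0,\dots,T-1\}$ for which such an assignment exists. Then $F$ is satisfiable exactly when $\tau_0>0$.

\begin{lemma}\label{l:repair}
If $\beta$ is small enough, then for every $\eta>0$ we have $\tau_{\lfloor\eta N\rfloor}=T$ w.h.p.
\end{lemma}

\begin{proof}
Take the implication digraph of $F_2$. For each of $E_1,\dots,E_T$, add all arcs among the literals, of both signs, of its variables. The digraph has an arc $\ell\to\ell'$ exactly when it has $\neg\ell'\to\neg\ell$.

Explore the clauses met from a given literal. Up to $o(1)$, a clause of $F$ has on average at most $\lambda$ children in $F$ and $K^2\beta$ extra children. For an extra clause the bounds are $K\gamma$ and $K^2\beta$. For small $\beta$, the exploration is thus dominated by a subcritical two-type branching process with exponential tails. So w.h.p.\ every exploration has size $O(\ln N)$. An exploration of that size meets an already seen variable twice with probability $(\ln N)^{O(1)}/N^2$. Hence w.h.p.\ the clauses of each exploration form a factor graph with at most one cycle. Such clauses are satisfiable: set the variables of the cycle so that their literals can be completed, and work outwards. To see that this is possible, orient the cycle and choose each of its variables to falsify its literal in the next clause. Every clause on the cycle then has at most one true literal, and it has a slot off the cycle.

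We now build an assignment $\sigma^*$ satisfying $F_2$ and all of $E_1,\dots,E_T$, adapting~\cite{APT}. Number the strong components in topological order, and let $\phi(\ell)$ be the number of the component of $\ell$ minus that of $\neg\ell$. Then $\phi$ strictly increases along arcs between different components. Make $\ell$ true if $\phi(\ell)>0$ and false if $\phi(\ell)<0$. This satisfies all implications except those inside a component with $\phi=0$. Each extra clause also lies in such a component. These components are closed under negation, and all constraints inside one of them come from a single exploration. So they can be satisfied separately.

Let $P$ be the set of literals reachable from either literal of a variable in a clause violated by $\sigma$. Give a variable its value in $\sigma^*$ if its $\sigma^*$-true literal is in $P$, and its value in $\sigma$ otherwise. The $\sigma^*$-true literals of $P$ are closed under the implications of $F_2$, and they assign every variable of a violated clause. So the new assignment satisfies $F_2$. Each extra clause either follows $\sigma^*$ entirely, or follows $\sigma$ entirely and was satisfied. A clause of $F$ can lack a true literal only if one of its variables has a literal in $P$.

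It remains to see that there are $o(N)$ such clauses. If $\ell\in P$, then $\neg\ell$ reaches a violated clause. The expected fraction of literals that reach more than $k$ literals tends to zero as $k\to\infty$, uniformly in $N$. All other members of $P$ lie within distance $2k+1$ of the $o(N)$ violated clauses. Balls of fixed radius in the factor graph have bounded second moment. By Cauchy--Schwarz, a fixed-radius neighbourhood of any $o(N)$ vertices therefore has size $o(N)$ in probability. Apply this first to bound $P$ and then to bound the clauses that meet it.
\end{proof}

For a clause $a$ of $F$, define $\tau_r^a$ like $\tau_r$, except that $a$ may lack a true literal without being counted.

\begin{lemma}\label{l:del}
For all $r$, $a$ and integers $u\ge1$, we have $\E(\tau_r^a-\tau_r-u)_+\le C_Ku^{-1/(2K)}$.
\end{lemma}

\begin{proof}
Let $G_t$ be the set of $(r,t)$-admissible assignments for the formula with $a$ removed. These sets decrease with $t$ and are independent of $a$. Write $a=(b,\ell)$, where $b$ consists of the first $K-1$ literals. Let $G_t^1$ and $G_t^0$ be the sets of members of $G_t$ with exactly one, respectively no, true literal in $b$. The key fact is that $(G_t,G_t^1)$ has the same law as $(G_t,G_{t+1})$.

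The quantity $(\tau_r^a-\tau_r-u)_+$ counts the times $t$ with $\tau_r\le t$ and $t+u<\tau_r^a$. At such a time no member of $G_t$ satisfies $a$, while some member of $G_{t+u}$ has at most one true literal in $a$. Consequently
\[
\text{(i) $\ell$ is true throughout $G_t^1$,}\qquad
\text{(ii) $\ell$ is false throughout $G_t^0$,}\qquad
\text{(iii) $G_{t+u}^0\ne\emptyset$.}
\]
Let $g(G)$ be the probability that a random literal is true throughout $G$, with $g(\emptyset)=1$. Put $\theta=u^{-1/(2K)}$. We bound the expected number of times at which (i)--(iii) hold, in three cases.

\emph{Case 1: $g(G_t)>\theta$.} From the first time this happens, each extra clause empties the set with probability at least $\theta^2$, by having two literals that are true throughout it. By (iii) the contribution is at most $\sum_{k\ge0}(1-\theta^2)^{u+k}\le\theta^{-2}e^{-\sqrt u}$.

\emph{Case 2: $g(G_t)\le\theta<g(G_t^1)$.} By the key fact, the probabilities of this case sum over $t$ to at most one, since $g(G_t)$ crosses $\theta$ at most once. Condition on $G_t$ and $b$, and let $f$ be the conditional probability of (ii). Event (iii) is conditionally independent of (ii). It fails if one of the next $u$ extra clauses consists of literals that are false throughout $G_t^0$. So both hold with probability at most $f(1-f^K)^u\le\theta+e^{-\sqrt u}$. This bounds the contribution.

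\emph{Case 3: $g(G_t^1)\le\theta$.} The literal $\ell$ is true throughout $G_t^1$. By (ii) and (iii), it is not true throughout $G_t$. This has conditional probability $g(G_t^1)-g(G_t)$. By the key fact, the contribution is at most
\[
\sum_t\E\big[\min(g(G_{t+1}),\theta)-\min(g(G_t),\theta)\big]\le\theta .\qedhere
\]
\end{proof}

We finish as in~\cite{OAI,Pan}. If $\tau_{r+1}>\tau_r$, an $(r+1,\tau_{r+1}-1)$-admissible assignment leaves exactly $r+1$ clauses without a true literal. Each of them has $\tau_r^a\ge\tau_{r+1}$. Therefore
\[
(r+1)(\tau_{r+1}-\tau_r-u)_+\le\sum_a(\tau_r^a-\tau_r-u)_+ .
\]
For $r<N$, take $u=\lceil\sqrt{N/(r+1)}\,\rceil$. Lemma~\ref{l:del} gives $\E(\tau_{r+1}-\tau_r)\le C_K(N/(r+1))^{1-1/(4K)}$. Summing over $r$,
\[
\E(\tau_{\lfloor\eta N\rfloor}-\tau_0)\le C_K\eta^{1/(4K)}N ,
\]
where $C_K$ may change from line to line. By Lemma~\ref{l:repair} and Markov's inequality,
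\[
\limsup_{N\to\infty}\PP(\tau_0=0)\le C_K\eta^{1/(4K)}/\beta .
\]
Letting $\eta\to0$ proves Theorem~\ref{t:sat}(a).

\section{Stable Algorithms}\label{a:hard}

The argument combines the rigidity known from XOR-SAT~\cite{AM} with the resampling method for low-degree algorithms~\cite{GJW,HS}. Suppose each coordinate of $\mathcal A$ is a sum of functions of at most $\Delta$ clauses. The Efron--Stein decomposition gives
\[
\E\|\mathcal A(F)-\mathcal A(F^\omega)\|^2\le\frac{2\Delta\omega}M\,\E\|\mathcal A(F)\|^2 .
\]
So $\mathcal A$ is stable when $\Delta=o(N)$ and $\E\|\mathcal A\|^2=O(N)$. Clipping does not increase distances.

\begin{proof}[Proof of Theorem~\ref{t:alg}(b)]
Fix $\omega$ and put $\rho=1/(2\gamma K)$. Let $F^-$ consist of the clauses that are not resampled. A \emph{stopping set} is a set $S$ of variables such that no clause of $F^-$ has exactly one slot in $S$. Two solutions of $F^-$ differ on a stopping set, and a union of stopping sets is a stopping set.

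Let $\rho N\le k\le2\rho N$ and $b=Kk/N\in[1/(2\gamma),1/\gamma]$. W.h.p.\ only $o(N)$ clauses are resampled. The expected number of stopping sets of size $k$ is then at most
\[
\Big[\frac{eK}b\,e^{-\gamma(1-b)+o(1)}\Big]^k\le\big[2e^2\gamma Ke^{-\gamma+o(1)}\big]^k\le\big[4e^{-2}+o(1)\big]^k .
\]
So w.h.p.\ no stopping set has size in $[\rho N,2\rho N]$. Adding the stopping sets of size at most $\rho N$ one at a time, we see that their union $U$ has size less than $\rho N$.

Let $p$ be the probability in the theorem, and call its event success. Resampling acts as a positive semidefinite operator that fixes constants. Hence $\mathcal A$ succeeds on both $F$ and $F^\omega$ with probability at least $p^2$. When it succeeds on $F$, choose a witness $\sigma$ using only $F$ and the seed.

The new clauses are independent of $\sigma$ and $U$. Each is violated by $\sigma$ with probability at least $1/2$. When $|U|\le\rho N$, it meets $U$ with probability at most $K\rho\le1/6$. So, except with probability $e^{-\omega/3}+o(1)$, some new clause is violated by $\sigma$ and avoids $U$. In that case $F^\omega$ has no solution within Hamming distance $\rho N$ of $\sigma$.

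On the other hand, if $\mathcal A$ succeeds on both formulas, then by stability the two witnesses are, except with probability $o(1)$, at Euclidean distance at most $(2/3+o(1))\sqrt{\rho N}$. Their Hamming distance is then less than $\rho N$. It follows that $p^2\le e^{-\omega/3}+o(1)$. Since $\omega$ is arbitrary, $p\to0$.
\end{proof}

\end{document}
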